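# Worst-case stagnation of the rank-truncated Lanczos method for low-rank tensor eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accuracy that the Lanczos method can guarantee when its vectors are truncated by the SVD to a fixed rank $r$. The method is run in exact arithmetic, without restarts, for any number of steps. Consider Hermitian matrices of separation rank at most $\rho$, where $\rho\ge8$, with a simple eigenvalue $1+\gamma$, where $0<\gamma\le1/144$, and all other eigenvalues in $[-1,1]$. Let the wanted eigenvector and the starting vector have rank one. For $r=5,9,13,\ldots$, we prove that the worst-case ratio of final to initial eigenvector error lies between $\frac18r^{-\xi/\ln(\rho-6)}$ and $3r^{-\xi/\ln\rho}$, where $\xi=\operatorname{arccosh}(1+\gamma)\le\sqrt{2\gamma}$. In particular, the method can stagnate at ranks exponential in $\gamma^{-1/2}$, on problems that truncated power iteration solves at rank $O(\gamma^{-2})$. The computed basis in our examples is exactly orthonormal, so reorthogonalization does not help. We also construct nearest-neighbor operators with fixed mode size and a starting vector of rank at most three on which stagnation occurs at ranks exponential in $\gamma^{-1/4}$. This exponent is optimal up to a logarithmic factor. All examples depend on $r$.

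## 1. Introduction

We consider the computation of the largest eigenpair $A\psi=\lambda\psi$ of a Hermitian matrix

$$A=\sum_{j=1}^{r_A}A_1^{(j)}\otimes\cdots\otimes A_d^{(j)} \tag{1}$$

with small separation rank $r_A$. Unless stated otherwise, $\|\psi\|=1$ and $A$ is shifted and scaled so that

$$\lambda=1+\gamma>1\ \text{ is simple, and all other eigenvalues lie in }[-1,1]. \tag{2}$$

We write $q=\lambda+\sqrt{\lambda^2-1}$, so that $q+q^{-1}=2\lambda$ and $\ln q\le\sqrt{2\gamma}$. When $\psi$ has low tensor train (TT) rank, it is natural to run a classical eigensolver and truncate each vector to a fixed rank $r$.

Dektor, DelMastro, Ye, Van Beeumen and Yang [4] compared two such solvers. In their experiments, truncated subspace iteration reaches machine precision, while the truncated Lanczos method [3] stagnates even when the eigenvectors have low rank. They attribute the stagnation to the high rank of the orthonormal Krylov vectors, and in part to ill-conditioning of the computed basis. Similar behavior is reported in [13]. The theorems in [4] are sufficient conditions for progress of subspace iteration. They leave open how large the difference between the two methods can be.

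The related theory concerns sufficient conditions as well. Analyses of inexact Krylov methods specify how small the errors in the products should be [10, 12]. Yuan and Zhang [14] proved convergence of the truncated power method for sparse eigenvectors. Arad, Kitaev, Landau and Vazirani [2] bounded the ranks in Krylov subspaces of nearest-neighbor operators; see also [6]. High rank of the Krylov vectors does not by itself imply failure, since truncation might remove only unwanted components. We know of no earlier lower bound on the truncation rank that separates the Lanczos method from power iteration.

We prove such a bound. The first $\log_{r_A}r-O(1)$ Lanczos steps from a rank-one vector involve no truncation. We show that, in the worst case, the entire run achieves essentially no more than these steps guarantee. For $r_A\le\rho$, $\rho\ge8$, $\gamma\le1/144$ and $r=5,9,13,\ldots$, the worst-case error reduction is a power of $r$ whose exponent we determine up to the factor $\ln\rho/\ln(\rho-6)$. If the starting vector may have rank about $r/4$, stagnation occurs at arbitrarily large ranks with a fixed gap.

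In our examples, truncation hides one weak coupling in $A$. The algorithm then performs exact Lanczos steps for another matrix, in which $\lambda$ is a double eigenvalue, and it finds the wrong vector in that eigenspace. Interpreting a perturbed Lanczos run as an exact run for a different matrix is an idea due to Greenbaum [7].

Section 2 fixes the tensor notation. Section 3 describes the two iterations and gives elementary guarantees for them. Section 4 proves the lower bound for matrices of the form (1), and Section 5 treats nearest-neighbor operators.

## 2. Low-rank tensors and truncation

The $k$th unfolding of $v\in\mathbb C^{n_1\times\cdots\times n_d}$ is the matrix with rows indexed by the first $k$ modes and columns indexed by the others. By the *rank* of $v$ we mean the largest rank of its $d-1$ unfoldings, that is, its largest TT rank. Rank is subadditive, and multiplication by (1) increases it by a factor of at most $r_A$.

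The operator $\mathfrak T_r$ is TT-SVD truncation [9]. It replaces each unfolding in turn by a best approximation of rank at most $r$, and it fixes every tensor of rank at most $r$. For $d=2$ it is the optimal truncation. Vector norms and angles are Euclidean.

## 3. Rank-truncated iterations

Both methods start from a unit vector $v_0$ with $\theta_0=\measuredangle(v_0,\psi)<\pi/2$.

### 3.1. Power iteration

Truncated power iteration, the one-vector case of subspace iteration, replaces $v$ by $\mathfrak T_r(Av)/\|\mathfrak T_r(Av)\|$. The following tensor version of the guarantee in [14] serves as our baseline. Its proof is in Appendix A.

**Theorem 3.1.** *Assume (2), let $\psi$ have rank one, and let $r\ge4(d-1)^2/(\cos\theta_0\ln\lambda)^2$. Then the $i$th truncated power iterate satisfies $\tan\measuredangle(v^{(i)},\psi)\le\lambda^{-i/2}\tan\theta_0$.*

### 3.2. Lanczos method

We use the truncated Lanczos method of [4]. With $\beta_0v_{-1}=0$, it computes

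$$w_j=\mathfrak T_r(Av_j),\qquad \alpha_j=\langle w_j,v_j\rangle,\qquad \beta_{j+1}v_{j+1}=\mathfrak T_r(w_j-\alpha_jv_j-\beta_jv_{j-1}), \tag{3}$$

where $\beta_{j+1}\ge0$ normalizes $v_{j+1}$. It terminates only if $\beta_{j+1}=0$.

Let $\mathcal L_r$ be the span of *all* vectors $v_j$ produced, and put $\Theta_r=\measuredangle(\psi,\mathcal L_r)$. A lower bound on $\Theta_r$ applies to every approximation drawn from this span. In particular, it applies to exact Rayleigh–Ritz projection with untruncated Ritz vectors.

**Theorem 3.2.** *Suppose that $v_0$ is a combination of $\psi$ and eigenvectors with eigenvalues in $[-1,1]$. If every vector in $\operatorname{span}\{v_0,Av_0,\ldots,A^Jv_0\}$ has rank at most $r$, then $\tan\Theta_r\le2q^{-J}\tan\theta_0$.*

This is the classical Chebyshev estimate applied to the steps that precede truncation; see Appendix B.

## 4. Lower bounds on the Lanczos error

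Our main result shows that Theorem 3.2 is close to the best possible guarantee.

**Theorem 4.1.** *Let $0<\gamma\le1/144$ and $0<\theta\le\pi/4$. Let $b\ge2$, $R\ge1$, $J\ge0$ and $N\ge J+10$ be integers, and put $r=4R+1$. There are a real symmetric matrix (1) with $d=2$ and $r_A\le b+6$, satisfying (2) with a rank-one $\psi$, and a unit vector $v_0$ of rank at most $\lceil R/b^J\rceil$, with the following properties.*

1. *The initial angle satisfies*
$$\tan\theta_0\le\frac{5q^J\tan\theta}{\max\{\sin\theta,\sqrt\gamma\}}. \tag{4}$$
2. *Iteration (3) produces orthonormal vectors $v_0,\ldots,v_N$ and then terminates, with $\Theta_r=\theta$. Every Ritz value of $A$ on $\mathcal L_r$ is at most $\lambda-\gamma\sin^2\theta$.*
3. *Only four truncations change their argument. Each has a unique result and an error of norm at most $\sqrt\gamma$.*

Since $N$ is arbitrary, the stagnation can last for any prescribed number of steps without breakdown. Before proving the theorem we derive its consequences.

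Let $\mathcal E(r,\rho,\gamma)$ be the supremum of $\tan\Theta_r/\tan\theta_0$ over all Hermitian problems (1)–(2), of any order and mode sizes, with $r_A\le\rho$, rank-one $\psi$ and $v_0$, and $0<\theta_0<\pi/2$.

**Theorem 4.2.** *For $\rho\ge8$, $0<\gamma\le1/144$ and $r=5,9,13,\ldots$,*

$$\tfrac18\,r^{-\ln q/\ln(\rho-6)}\le\mathcal E(r,\rho,\gamma)\le3\,r^{-\ln q/\ln\rho}.$$

*Proof.* Note that $q\le9/8$. For the upper bound, take $J=\lfloor\log_\rho(r/2)\rfloor\ge\log_\rho r-2$. Then $1+\rho+\cdots+\rho^J\le r$, so Theorem 3.2 applies, and $2q^2\le3$.

For the lower bound, apply Theorem 4.1 with $\theta=\pi/4$, $b=\rho-6$ and $J=\lceil\log_bR\rceil\le\log_br+1$. Then $v_0$ has rank one, and (4) gives

$$\tan\theta_0\le5\sqrt2\,q^J\le8\,r^{\ln q/\ln b}. \tag{5}$$

Since $\tan\Theta_r=1$, the result follows. $\square$

Three special cases illustrate Theorem 4.1.

* **An exponential separation.** Take $b=2$ in (5), and any $r=4R+1\le2^{1/\sqrt{2\gamma}}$. Then $r_A\le8$ and $\tan\theta_0\le22$, yet the Lanczos subspace stays $45^\circ$ away from $\psi$. By Theorem 3.1, power iteration from the same vector converges at every rank of at least $2000/\gamma^2$.
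* **Accurate starting vectors.** Keep $J=\lceil\log_bR\rceil$ and let $\theta\to0$. We obtain rank-one starting vectors with arbitrarily small $\theta_0$ and $\tan\Theta_r\ge\frac16\sqrt\gamma\,r^{-\ln q/\ln b}\tan\theta_0$.
* **Starting vectors of high rank.** Take $J=0$, $b=2$, $\gamma=1/144$ and $\theta=\pi/4$. For every $r=4R+1$, however large, we obtain a starting vector of rank at most $R$ with $\tan\theta_0\le8$ and $\Theta_r=\pi/4$.

### 4.1. A tridiagonal model

Throughout the construction we put

$$m=J+5,\qquad p=1-\frac\lambda q=\frac{1-q^{-2}}2,\qquad\eta=\frac{q-1}{2(2-q)}.$$

From $q\le9/8$ and $(q-1)^2=2\gamma q$ we obtain $\eta\le1/14$ and $\eta\le\frac67\sqrt\gamma$. We begin with a spectral bound that will be used for all of our matrices.

**Theorem 4.3.** *Let $P$ be a nonnegative matrix with zero diagonal and row sums at most one, and let $B_0(x,y)=\sqrt{P(x,y)P(y,x)}$. Choose any number of disjoint quadruples $(x_0,x_1,x_2,x_3)$ of distinct indices with $P(x_i,x_{i+1})=P(x_{i+1},x_i)=1/2$ for $i=0,1,2$. Form $B$ by adding to $B_0$, for each quadruple, the matrix*

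$$\frac{q-1}2\left(e_{x_1}e_{x_2}^T+e_{x_2}e_{x_1}^T\right)-\eta\left(e_{x_0}e_{x_3}^T+e_{x_3}e_{x_0}^T\right).$$

*Then $B\preceq I$.*

*Proof.* For real $u$, the bound on the row sums gives

$$u^T(I-B_0)u\ge\sum_{\{x,y\}}\left(\sqrt{P(x,y)}\,u_x-\sqrt{P(y,x)}\,u_y\right)^2.$$

It therefore suffices to prove that

$$\tfrac12\sum_{i=0}^2(u_i-u_{i+1})^2-(q-1)u_1u_2+2\eta u_0u_3\ge0.$$

This form is invariant under reversal of the indices, so we may treat the vectors $(a,t,t,a)$ and $(a,t,-t,-a)$ separately. On them it equals

$$(1+2\eta)a^2-2at+(2-q)t^2\quad\text{and}\quad(1-2\eta)a^2-2at+(2+q)t^2.$$

Both are nonnegative, because $(1+2\eta)(2-q)=1$ and $(1-2\eta)(2+q)>1$. $\square$

Apply this on the indices $0,\ldots,N$ with $P(j,j+1)=p_j$ and $P(j,j-1)=1-p_j$, where

$$p_0=1,\qquad p_1=p_N=p,\qquad p_j=\tfrac12\ \text{ otherwise}.$$

Let $F_0$ be the resulting matrix $B_0$. Let $G$ be the matrix $B$ for the single quadruple $(m-1,m,m+1,m+2)$. Deleting the two entries $-\eta$ from $G$ gives the tridiagonal matrix

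$$F=G+\eta\left(e_{m-1}e_{m+2}^T+e_{m+2}e_{m-1}^T\right). \tag{6}$$

The matrix $A$ will contain a copy of $G$, but the truncated iteration will see $F$ in its place.

All three matrices couple only indices of opposite parity, so their spectra are symmetric about zero. Hence $\|F_0\|_2\le1$ and $\|G\|_2\le1$. The diagonal of $F$ vanishes, and its superdiagonal is

$$\sqrt{\lambda/q},\ \ \sqrt{p/2},\ \ \tfrac12,\ldots,\tfrac12,\ \ \tfrac q2,\ \ \tfrac12,\ldots,\tfrac12,\ \ \sqrt{\lambda/(2q)},$$

with $q/2$ in position $(m,m+1)$. Direct substitution shows that $F\tilde z=\lambda\tilde z$ for

$$\tilde z_0=1,\qquad\tilde z_1=\sqrt{\lambda q},\qquad\tilde z_j=\sqrt{2p}\,q^{j-1}\tilde z_1\quad(2\le j\le m),$$

$$\tilde z_j=q^{m+1-j}\tilde z_m\quad(m<j<N),\qquad\tilde z_N=\tilde z_{N-1}/\sqrt{2\lambda q}.$$

We have $\sum_{j=1}^m\tilde z_j^2=\lambda q^{2m-1}\le q^{2m}$. Since $2\lambda q\ge q^2$, the sum over $j>m$ is at most $\tilde z_m^2/(1-q^{-2})=\lambda q^{2m-1}$. Thus $z=\tilde z/\|\tilde z\|$ satisfies

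$$z_0^{-2}-1\le2q^{2m}. \tag{7}$$

The matrix $F-F_0$ has one positive and one negative eigenvalue. By interlacing, $\pm\lambda$ are simple eigenvalues of $F$, and all others lie in $[-1,1]$. Let $E$ be obtained from $F$ by replacing the eigenvalue $-\lambda$ by zero and keeping the eigenvectors. Then $E$ satisfies (2), and

$$E(\lambda I+F)^{1/2}=F(\lambda I+F)^{1/2}. \tag{8}$$

### 4.2. An orthonormal basis that misses the eigenvector

Put $\varepsilon=2\lambda\tan^2\theta$ and $\mu=\lambda+\varepsilon\le3\lambda$. Cholesky factorization in reverse order gives

$$\mu I-F=CC^T,$$

where $C$ is upper bidiagonal with positive diagonal and negative superdiagonal. Its column $c_j=Ce_j$ is supported on $\{j-1,j\}$. The matrix $Q=(\mu I-F)^{-1/2}C$ is orthogonal, and

$$T=Q^TFQ=\mu I-C^TC$$

is tridiagonal with positive off-diagonal entries. The passage from $F$ to $T$ is a step of Rutishauser's LR transformation [11]. Define

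$$V=\frac1{\sqrt{\lambda+\mu}}\begin{bmatrix}(\lambda I+F)^{1/2}Q\\ C\end{bmatrix}.$$

Since $C=(\mu I-F)^{1/2}Q$, equation (8) gives

$$V^TV=I,\qquad(E\oplus F)V=VT. \tag{9}$$

Moreover, $V^T(z\oplus0)=\sqrt{2\lambda/(\lambda+\mu)}\,Q^Tz=\cos\theta\,Q^Tz$. The range of $V$ therefore makes an angle of exactly $\theta$ with $z\oplus0$.

Let $\theta_0$ be the angle between $Ve_0$ and $z\oplus0$. Since $Ce_0=C_{00}e_0$, we have

$$\cos\theta_0=\cos\theta\,\frac{z_0C_{00}}{\sqrt\varepsilon},\qquad C_{00}^{-2}=e_0^T(\mu I-F)^{-1}e_0\le\frac{z_0^2}\varepsilon+\frac{1-z_0^2}{\varepsilon+\gamma}.$$

With (7), this gives $\cos^2\theta/\cos^2\theta_0\le1+2q^{2m}\varepsilon/(\varepsilon+\gamma)$. Consequently,

$$\tan^2\theta_0\le\tan^2\theta\left(1+\frac{4\lambda q^{2m}}{2\lambda\sin^2\theta+\gamma\cos^2\theta}\right)\le\frac{(1+4\lambda)q^{2m}\tan^2\theta}{\max\{\sin^2\theta,\gamma\}}.$$

As $m=J+5$ and $(1+4\lambda)q^{10}<25$, this proves (4) for the model.

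### 4.3. The effect of rank truncation

We next give conditions under which (3) reproduces the columns of $V$.

**Theorem 4.4.** *Let $r=4R+1$. Let $A$ be symmetric, with simple eigenvalue $\lambda$ and all other eigenvalues at most one. Let $S$ and $\Phi$ be isometries from $\mathbb R^{N+1}$ into the tensor space, with orthogonal ranges, such that $AS=SE$ and $A\Phi=\Phi G$. Put $f_j=\Phi e_j$. Suppose that for some $k$:*

* *(a) The $k$th unfolding of every $Sx$ has rank at most one, and that of every $f_j$ has rank at most $R$.*
* *(b) For $m-3\le j\le m+4$, the $k$th unfolding of $f_j$ has $R$ singular values equal to $R^{-1/2}$. These eight unfoldings and that of any $Sx$ have mutually orthogonal row spaces and mutually orthogonal column spaces.*
* *(c) If $y$ has at most five nonzero entries, all unfoldings of $Sx+\Phi y$ other than the $k$th have rank at most $r$.*

*Then conclusions 1–3 of Theorem 4.1 hold with $\psi=Sz$ and $v_j=[S\ \ \Phi]Ve_j$.*

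*Proof.* The main step is to prove that

$$\mathfrak T_r(Av_j)=\widehat w_j:=[S\ \ \Phi](E\oplus F)Ve_j\qquad(0\le j\le N). \tag{10}$$

The vector $Fc_j$ is supported on $\{j-2,\ldots,j+1\}$. By (a) and (c), $\widehat w_j$ has rank at most $r$. Also,

$$Av_j-\widehat w_j=\Phi(G-F)c_j/\sqrt{\lambda+\mu}.$$

By (6), this vanishes unless $j\in\{m-1,m,m+2,m+3\}$, so only those four steps remain.

For each of them, $(G-F)c_j$ has a single nonzero entry. It lies at $m+2$ if $j\le m$, and at $m-1$ otherwise. In both cases it is outside $\{j-2,\ldots,j+1\}$, and all five positions lie in $\{m-3,\ldots,m+4\}$. By (b), the nonzero singular values of the $k$th unfolding of $\sqrt{\lambda+\mu}\,Av_j$ are therefore

* one value $\sigma=\|F(\lambda I+F)^{1/2}Qe_j\|$;
* the moduli of the four entries of $Fc_j$, each divided by $\sqrt R$ and repeated $R$ times;
* the modulus of the entry of $(G-F)c_j$, divided by $\sqrt R$ and repeated $R$ times.

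We show that the last group is strictly the smallest. Every row of $C$ has norm $\sqrt\mu$, and $|C_{j-1,j}|C_{jj}=F_{j-1,j}\ge1/2$. Hence

$$\frac1{2\sqrt\mu}\le|C_{j-1,j}|,\ C_{jj}\le\sqrt\mu. \tag{11}$$

Each of the four entries of $Fc_j$ is an entry of $c_j$ multiplied by $1/2$ or $q/2$. Its modulus is thus at least $1/(4\sqrt\mu)$. The entry of $(G-F)c_j$ has modulus at most $\sqrt\mu/14$, which is smaller because $4\mu\le12\lambda<14$.

To bound $\sigma$, put $y=Fc_j$, so that $\|y\|^2\ge\|c_j\|^2/2$. The principal $4\times4$ submatrix of $F$ on the support of $y$ has norm at most $\cos(\pi/5)+(q-1)/2<7/8$. Therefore

$$\sigma^2=y^T(\lambda I+F)(\mu I-F)^{-1}y\ge\frac{y^T(\lambda I+F)y}{\lambda+\mu}\ge\frac{\|c_j\|^2}{64\lambda}>\eta^2\|c_j\|^2\ge\|(G-F)c_j\|^2.$$

The first two groups contain exactly $4R+1=r$ values, so truncation of the $k$th unfolding removes precisely the last group. By (c), truncation of the other unfoldings changes nothing, either before or afterwards. This proves (10). In each of the four steps the result is unique, and the error is at most $\eta\le\sqrt\gamma$.

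By (9) and (10), $\mathfrak T_r(Av_j)=\sum_iT_{ij}v_i$. Induction in (3) gives $\alpha_j=T_{jj}$ and the residual $T_{j+1,j}v_{j+1}$. This residual has rank at most $r$ and is not changed by truncation, so $\beta_{j+1}=T_{j+1,j}$. At $j=N$ the residual is zero.

The statements about $\theta_0$ and $\Theta_r$ now follow from Section 4.2. Finally, a unit vector $v\in\mathcal L_r$ satisfies $\langle v,Av\rangle\le1+\gamma|\langle v,\psi\rangle|^2\le\lambda-\gamma\sin^2\theta$. $\square$

### 4.4. Realization as a sum of Kronecker products

*Proof of Theorem 4.1.* We construct a forest with levels $0,\ldots,N$. At level $j\le J$, partition $\{1,\ldots,R\}$ into consecutive blocks of size $b^{J-j}$, the last one possibly shorter. At levels $j\ge J$, partition it into singletons. The vertices are the pairs $(j,\Omega)$, where $\Omega$ is a block at level $j$. Join $x=(j,\Omega)$ to $y=(j+1,\Omega')$ when $\Omega'\subseteq\Omega$, and set

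$$P(x,y)=p_j\,|\Omega'|/|\Omega|,\qquad P(y,x)=1-p_{j+1}.$$

The row sums of $P$ are at most one. Denote the vertex set by $\mathcal V$.

Each vertex has at most $b$ children. Working outward from level zero, color the edges with $b+1$ colors so that adjacent edges have different colors. We may require that, for $j\ge J+1$, the color of an edge between levels $j$ and $j+1$ depends only on the parity of $j$. Indeed, an edge between levels $J$ and $J+1$ has at most two adjacent edges, and at least three colors are available.

Let $X_\kappa$ have entries $(P(x,y)P(y,x))^{1/4}$ on the edges of color $\kappa$ and zeros elsewhere. For $i,j\ge J$, put

$$D_{ij}=\sum_{a=1}^Re_{(i,\{a\})}e_{(j,\{a\})}^T,\qquad W_{ij}=D_{ij}\otimes D_{ij}+D_{ji}\otimes D_{ji}.$$

On $\mathbb R^{\mathcal V}\otimes\mathbb R^{\mathcal V}$, define

$$B=\sum_{\kappa=1}^{b+1}X_\kappa\otimes X_\kappa+\frac{q-1}2W_{m,m+1}-\eta W_{m-1,m+2}.$$

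We claim that $\|B\|_2\le1$. For edges $xy$ and $x'y'$ of the same color, set

$$\widehat P\big((x,x'),(y,y')\big)=\sqrt{P(x,y)P(x',y')},$$

and set $\widehat P=0$ elsewhere. Each color occurs at most once at a vertex, so the Cauchy–Schwarz inequality bounds the row sums of $\widehat P$ by one. The matrix $B$ is exactly the one that Theorem 4.3 associates with $\widehat P$ and the $R^2$ quadruples

$$\big((j,\{a\}),(j,\{a'\})\big),\qquad j=m-1,\ldots,m+2.$$

Hence $B\preceq I$. Every term of $B$ changes the parity of the level in the first factor, so $B$ is similar to $-B$. This proves the claim.

Fix a vertex $o$ at level zero. On $(\mathbb R^{N+1}\oplus\mathbb R^{\mathcal V})\otimes\mathbb R^{\mathcal V}$, let

$$A=(E\otimes e_oe_o^T)\oplus B.$$

This is a sum of $b+6$ Kronecker products, and it satisfies (2) with $\psi=z\otimes e_o$. Define

$$Sx=x\otimes e_o,\qquad f_j=\sum_\Omega\sqrt{|\Omega|/R}\ e_{(j,\Omega)}\otimes e_{(j,\Omega)}.$$

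Clearly $AS=SE$. The matrix $\sum_\kappa X_\kappa\otimes X_\kappa$ preserves the span of the vectors $e_x\otimes e_x$. On this span it couples $(j,\Omega)$ with its child $(j+1,\Omega')$ with weight $(F_0)_{j,j+1}\sqrt{|\Omega'|/|\Omega|}$. Since the children partition $\Omega$, it acts as $F_0$ on the orthonormal vectors $f_j$. Adding the two terms $W_{ij}$ gives $A\Phi=\Phi G$.

Each $f_j$ is a diagonal matrix supported on level $j$ with at most $R$ nonzero entries. For $j\ge J$ it has $R$ entries equal to $R^{-1/2}$. Since $m-3=J+2$, conditions (a) and (b) of Theorem 4.4 hold. Condition (c) is vacuous for $d=2$.

Finally, $v_0$ is a combination of some $Sx$ and $f_0$. Its nonzero columns are indexed by the $\lceil R/b^J\rceil$ vertices at level zero, which bounds its rank. $\square$

### 4.5. Variants and limitations

*Reorthogonalization.* In the example, $w_j$ is a combination of $v_{j-1},v_j,v_{j+1}$, and every such combination has rank at most $r$. Classical or modified Gram–Schmidt applied to $w_j$ against the whole basis therefore produces the same vectors, with or without intermediate truncations. The lower bound thus covers the truncated Arnoldi method as well.

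*One truncation per step.* Suppose that $w_j=Av_j$ is left untruncated in (3). For $\gamma\le10^{-4}$, the same example then produces the same vectors at rank $2R+1$. To see this, note that the extra term in $Av_j$ is orthogonal to $v_j$. The residual is therefore $T_{j+1,j}v_{j+1}$ plus that term, and $v_{j+1}$ has rank at most $2R+1$.

In the four exceptional steps, (11) holds for both $c_j$ and $c_{j+1}$, so $T_{j+1,j}=C_{jj}|C_{j,j+1}|\ge1/(4\mu)$. The nonzero singular values of $\sqrt{\lambda+\mu}\,v_{j+1}$ consist of $2R$ values of at least $1/(2\sqrt{\mu R})$ and one whose square is at least

$$\frac{c_{j+1}^T(\lambda I+F)c_{j+1}}{\lambda+\mu}\ge\frac7{64\lambda}.$$

After multiplying the residual by $\sqrt{(\lambda+\mu)R}$, these $2R+1$ singular values exceed $0.02$. Those of the extra term are at most $\eta\sqrt\mu<0.015$, so it is again removed.

*What is not claimed.* The matrix $T$ of recurrence coefficients has $\lambda$ as an exact eigenvalue. Our bound concerns eigenvectors and the Rayleigh–Ritz values used in [4], not the eigenvalues of $T$. The construction also relies on an exact double eigenvalue of $E\oplus F$ and on a chosen starting vector. We make no claim about rounding errors, random starting vectors or restarts.

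## 5. Nearest-neighbor operators

We now consider $A=\sum_{i=1}^{d-1}h_i$, where $h_i$ acts only on modes $i$ and $i+1$, and all modes have the same size $n$. Thus $-A$ is a spin chain Hamiltonian with ground state $\psi$. The spectrum of such an operator generally widens with $d$. We therefore replace (2) by the following assumption:

$$\begin{gathered}\lambda=1+\gamma\text{ is simple, all other eigenvalues are at most }1,\\ \text{and }v_0\text{ is orthogonal to all eigenvectors with eigenvalue below }-1.\end{gathered} \tag{12}$$

Ranks grow more slowly for these operators. By [2, Lemma 4.2], see also [6, Corollary 2.2], a polynomial in $A$ of degree $J\ge1$ increases rank by a factor of at most $\exp(C_n\sqrt J\ln(J+1))$, where $C_n$ depends only on $n$. For starting rank at most three and sufficiently large $r$, Theorem 3.2 then gives

$$\frac{\tan\Theta_r}{\tan\theta_0}\le2\,q^{-c_n(\ln r/\ln\ln r)^2} \tag{13}$$

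with $c_n>0$. The next theorem shows that only the constants and the iterated logarithm could be improved.

**Theorem 5.1.** *There are absolute constants $n$ and $K$ with the following property. Let $0<\gamma\le1/144$, $0<\theta\le\pi/4$, and let $s\ge1$ be an integer. Put $r=4^{s+1}+1$ and $J=4s^2+s$, and let $N\ge J+10$. There are a real symmetric nearest-neighbor operator on $d=s+N+1$ modes of size $n$, with $\|h_i\|_2\le K$, and a unit vector $v_0$ of rank at most three, such that (12) holds with a rank-one $\psi$ and conclusions 1–3 of Theorem 4.1 hold. In particular, for $\theta=\pi/4$,*

$$\frac{\tan\Theta_r}{\tan\theta_0}\ge\tfrac18\,q^{-(\log_2r)^2}.$$

The proof encodes $f_0,\ldots,f_N$ as the successive states of a reversible machine. This device goes back to Feynman [5]. Its implementation on a line with penalties for illegal patterns follows [1], and a sweeping head was used to create entanglement in [8].

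*Proof.* Put $R=4^s$. We refer to modes as sites.

**Local basis.** A site holds either one of three symbols $\lhd',\bullet,\rhd'$, or a label together with data. The label is $\lhd$, $\rhd$, or one of the fourteen head states

$$a_0,\ a_1,\ a_2,\ \rightarrow,\ \leftarrow,\ g_0,\ldots,g_8.$$

The data consist of a moving bit, a fixed bit, a marker bit and a counter modulo $8$. Thus $n=3+16\cdot64$. We also count $\bullet$ as a head.

A basis string is *legal* if each adjacent pair of labels or symbols is one of

$$\lhd\lhd,\quad\lhd h,\quad h\rhd,\quad\rhd\rhd,\quad\lhd'\lhd',\quad\lhd'\bullet,\quad\bullet\rhd',\quad\rhd'\rhd',$$

where $h$ is one of the fourteen head states. Between any two consecutive heads in a string there is an illegal pair.

**The machine.** A *configuration* is a legal string containing one of the fourteen head states. Write $(i,h)$ for a head in state $h$ at site $i$. Define a partial map $U$ on configurations by the following rules. When the head moves, the labels $\lhd,\rhd$ are updated accordingly.

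1. $(1,a_0)\mapsto(1,a_1)\mapsto(1,a_2)$.
2. If the marker at site 1 is one, then $(1,a_2)\mapsto(1,\rightarrow)$ and $(1,\leftarrow)\mapsto(1,g_0)$. If it is zero, these two images are exchanged.
3. For $i<2s$, $(i,\rightarrow)\mapsto(i+1,\rightarrow)$, and sites $i,i+1$ exchange their moving bits and their markers.
4. $(2s,\rightarrow)\mapsto(2s,\leftarrow)$, and $(i,\leftarrow)\mapsto(i-1,\leftarrow)$ for $1<i\le2s$.
5. For $i<s$, $(i,g_0)\mapsto(i+1,g_0)$.
6. For $0\le t\le7$, $(s,g_t)\mapsto(s,g_{t+1})$, and the counters at sites $s$ and $s+1$ both increase by one.
7. For $s\le i<i_*:=s+N-m-5$, $(i,g_8)\mapsto(i+1,g_8)$.

The map $U$ is injective, and each rule involves at most two adjacent sites. Extend $U$ linearly.

Let $f_0$ have its head at $(1,a_0)$, markers equal to one exactly at sites $1$ and $s+1$, and all counters zero. At each of the first $2s$ sites, put the moving and fixed bits in the state $(e_0\otimes e_0+e_1\otimes e_1)/\sqrt2$. Set all remaining bits to zero. Then $f_0$ has rank one. Put $f_j=U^jf_0$.

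One round of rules 3, 4 and 2 takes $4s$ steps. It rotates the moving bits and markers on the first $2s$ sites one place to the left. The head enters the first round at time $3$ and leaves after $s$ rounds, when the second marker reaches site 1. It therefore reaches $(s,g_0)$ at time $4s^2+s+2=m-3$, and $(i_*,g_8)$ at time $N$.

The head, markers and counters evolve independently of the other bits, by an injective map, from a state with no predecessor. They never repeat, so $f_0,\ldots,f_N$ are orthonormal.

**The operator.** For a configuration $x$, let $p(x)=1$ if the head is $(1,a_0)$, let $p(x)=p$ if it is $(1,a_1)$ or $(i_*,g_8)$, and let $p(x)=1/2$ otherwise. Set

$$P(x,Ux)=p(x),\qquad P(Ux,x)=1-p(Ux).$$

Let $B\preceq I$ be the matrix of Theorem 4.3 for all quadruples $(x,Ux,U^2x,U^3x)$ in which $x$ has head $(s,g_2)$. Since $f_{m-1}$ has this head, $B\Phi=\Phi G$. The matrix $B$ is the restriction of a sum of symmetric two-site terms. This includes the couplings of $x$ with $U^3x$, which involve only sites $s$ and $s+1$.

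Let $\zeta_0=z,\zeta_1,\ldots,\zeta_N$ be orthonormal eigenvectors of $E$ with eigenvalues $t_0,\ldots,t_N$. For each $i$, add $t_i$ times the projector onto $\bullet$ at site $s+1+i$. Define $S\zeta_i$ to be the legal string with $\bullet$ at that site. Call the sum of all terms introduced so far $A_0$. Then $A_0S=SE$, and $\psi=Sz$ is a single basis string.

The span of the legal strings is invariant under $A_0$. On it, $A_0$ is the direct sum of $B$, $E$ and a zero matrix. Its orthogonal complement is invariant by symmetry.

Let the diagonal matrices $\mathcal N$ and $\Pi$ count heads and illegal adjacent pairs. Each two-site term of $A_0$ has norm at most an absolute constant $K_0$, and it is supported on states with a head on those two sites. Hence $A_0\preceq2K_0\mathcal N$. On illegal strings, $\mathcal N\le\Pi+1\le2\Pi$. It follows that the nearest-neighbor operator

$$A=A_0-4K_0\Pi$$

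is nonpositive on the span of the illegal strings and agrees with $A_0$ on the legal ones. So $\lambda$ is simple and all other eigenvalues are at most one. The vector $v_0$ of Theorem 4.4 lies in an invariant subspace on which $A$ acts as $E\oplus G$. This proves (12).

**Ranks.** We verify the conditions of Theorem 4.4 with $k=s$. Every $Sx$ has rank at most two, and its $s$th unfolding has rank at most one. In particular, $v_0$ has rank at most three.

Each $f_j$ is a product of basis states and $2s$ entangled pairs of bits. An unfolding that separates $\ell$ of these pairs has $2^\ell$ equal nonzero singular values. For the $i$th unfolding, $\ell\le2\min\{i,2s-i\}$ if $i\le2s$, and $\ell=0$ otherwise. Its rank is thus at most $R$ for $i=s$ and at most $R/4$ for $i\ne s$. This gives (a). It also gives (c), since $5R/4+2\le4R+1$.

For $m-3\le j\le m+4$, the moving bits have been rotated by $s$ places, so the $s$th unfolding separates all $2s$ pairs. The counters at sites $s$ and $s+1$ both equal $j-m+3\in\{0,\ldots,7\}$, and so distinguish these eight vectors on each side. The vectors $Sx$ use different symbols on both sides. This gives (b), and Theorem 4.4 applies.

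The last assertion follows from (4), since $5\sqrt2\le8$ and $J\le(\log_2r)^2$. $\square$

Take $\theta=\pi/4$, $s=\lfloor\gamma^{-1/4}\rfloor$ and $N=J+10$. Then $\tan\theta_0$ is bounded by an absolute constant, $d=O(\gamma^{-1/2})$, and the Lanczos method stagnates at a rank exponential in $\gamma^{-1/4}$. By (13), a rank with $\ln r=O(\gamma^{-1/4}\ln(1/\gamma))$ suffices for any fixed error reduction.

Power iteration again needs much less. Mapping $[-Kd,1]$ affinely onto $[-1,1]$ gives (2) with gap $2\gamma/(Kd+1)$. By Theorem 3.1, truncated power iteration for this shifted operator converges at rank $O(\gamma^{-4})$.

## 6. Conclusions

We showed that the unrestarted Lanczos method with fixed-rank SVD truncation can guarantee little more than it achieves before the first truncation. For small gaps and starting vectors of constant overlap, it can stagnate at ranks exponential in $\gamma^{-1/2}$ for matrices of bounded separation rank, and exponential in $\gamma^{-1/4}$ for nearest-neighbor operators. In both cases the eigenvector has rank one, and truncated power iteration converges at polynomial rank.

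The advantage observed in [4] can therefore be exponentially large, and it does not require any loss of orthogonality. Our examples are worst-case constructions. Determining the stagnation level for a specific model, such as the Heisenberg chain with a random starting vector, remains open.

## Appendix A. Proof of Theorem 3.1

Consider the truncation of one unfolding $Y$ of a unit tensor to $X=\mathcal PY$, where $\mathcal P$ projects onto $r$ leading left singular vectors. Let $\varphi$ and $\varphi'$ be the angles with $\psi$ before and after truncation. Write the unfolding of $\psi$ as $uw^*$ with unit vectors $u,w$.

The Eckart–Young theorem gives $\sum_{i\ge2}\sigma_i(Y)^2\le\sin^2\varphi$, so $\|Y-X\|_2\le\sin\varphi/\sqrt r$. Also $\|(I-\mathcal P)u\|\le\sin\varphi'$, because $X=\mathcal PX$. Since $Y-X=(I-\mathcal P)(Y-X)$ and $\|X\|_F\le1$,

$$\cos\varphi\le\cos\varphi'+|u^*(Y-X)w|\le\cos\varphi'+\frac{\sin\varphi\sin\varphi'}{\sqrt r}.$$

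Put $h(\varphi)=\operatorname{arsinh}(\cot\varphi)$, so that $\cos\varphi=\tanh h$ and $\sin\varphi=1/\cosh h$. The inequality becomes $\sinh(h(\varphi)-h(\varphi'))\le r^{-1/2}$; if either angle is zero, there is no loss. Thus $\mathfrak T_r$ decreases $h$ by at most $(d-1)/\sqrt r\le\frac12\cos\theta_0\ln\lambda$.

Suppose that the current angle is $\varphi\le\theta_0$. Multiplication by $A$ multiplies its cotangent by at least $\lambda$. For $t\ge0$, the derivative of $\operatorname{arsinh}(e^t\cot\varphi)$ is at least $\cos\varphi\ge\cos\theta_0$. After truncation, the value of $h$ is therefore at least

$$\operatorname{arsinh}(\lambda\cot\varphi)-\tfrac12\cos\theta_0\ln\lambda\ge\operatorname{arsinh}(\sqrt\lambda\cot\varphi).$$

The theorem follows by induction. $\square$

## Appendix B. Proof of Theorem 3.2

By induction, every vector passed to $\mathfrak T_r$ in the computation of $v_1,\ldots,v_J$ lies in $\mathcal K=\operatorname{span}\{v_0,\ldots,A^Jv_0\}$ and is left unchanged. Hence $\mathcal K\subseteq\mathcal L_r$. This also holds if the iteration terminates earlier, since its span is then invariant.

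Let $\tau_J$ be the Chebyshev polynomial of the first kind of degree $J$. It is bounded by one on $[-1,1]$, and $\tau_J(\lambda)\ge q^J/2$. The vector $\tau_J(A)v_0\in\mathcal L_r$ therefore makes an angle with $\psi$ whose tangent is at most $2q^{-J}\tan\theta_0$. $\square$
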